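# How Much Damping Does Mini-batch SARAH with Random Barzilai–Borwein Steps Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MB-SARAH-RBB method of Yang, Chen and Wang runs SARAH with batch size $b$. Its Barzilai–Borwein step is estimated on a second batch of size $b_H$ and damped by the factor $\gamma/b_H$. Their guarantee requires this factor to be below the reciprocal of the condition number. We determine the damping that is actually needed on Gaussian least squares in dimension $d$. Put $\alpha=\gamma(d+1)/(b(b_H-4))$, and suppose that $\alpha\le3/2$ and that the covariance has stable rank large compared with $b$. Then every sufficiently long outer loop after the first multiplies the expected suboptimality by $\alpha/(2-\alpha)$, up to a small relative error that is uniform in the condition number. The stability threshold is therefore $b(b_H-4)\approx\gamma(d+1)$. A damping chosen from the dimension alone matches the best stable constant step, up to logarithms. Some assumption on the spectrum is necessary: in dimension two, every fixed damping diverges in mean square once the condition number is large.

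## I. Introduction

SARAH [1] and its mini-batch version [2] update a gradient estimate recursively and refresh it at the start of each outer loop. Their step size has to be matched to the curvature of the problem. Yang, Chen and Wang [3] proposed to obtain it from the random Barzilai–Borwein (RBB) rule [4], which measures curvature along the previous step on an independent batch.

The resulting method still has a parameter, the damping factor $\gamma/b_H$. The convergence condition in [3] forces $\gamma/b_H\le1/\kappa$, where $\kappa$ is the condition number. If this were necessary, the rule would only trade one unknown constant for another. The experiments in [3] show that the choice matters, since the method diverges when $b_H$ is small. We ask where the boundary between convergence and divergence lies, and whether it depends on $\kappa$.

Our contributions are the following.

1) For the unmodified method on Gaussian least squares with large stable rank, we prove matching non-asymptotic upper and lower bounds on the contraction per outer loop. To leading order, the factor does not depend on the covariance (Theorem 2).

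2) We deduce that a damping of order $b/d$ gives the complexity of a tuned constant step, up to logarithms (Corollary 1). The ratio of this damping to $1/\kappa$ is unbounded.

3) We show that the conclusion fails in dimension two, whatever the batch sizes (Theorem 3). The cause is the one-step delay in the rule. Without the delay, an exact formula holds for every covariance, and a related upper bound holds for quadratic finite sums (Theorem 4).

Section II reviews earlier work. Sections III and IV describe the model and the method. Section V states the results, and Section VI concludes. The proofs are in the Appendix. We report no experiments.

*Notations:* For a positive definite matrix $H$ and an integer $j$, we write $|z|_j^2=z^TH^jz$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive absolute constants that may change from line to line.

## II. Related Work

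On a quadratic, the Barzilai–Borwein (BB) step [5] is the exact line search step of the previous iteration. Tan et al. [6] combined it with SVRG after dividing it by an inner loop length of order $\kappa^2$. Li et al. [7] treated both SVRG and SARAH, again with a divisor that depends on $\kappa$. Wang et al. [8] extended the RBB rule to a hedged version. Ma et al. [9] and Jin et al. [10] changed the BB quotient to suppress very long steps. We know of no earlier sharp threshold for a variance-reduced BB method.

We do not use the theorems of [3]. Their proofs replace the step by an upper bound in a term of unknown sign, and identify the last iterate with an average.

Gaussian least squares is a standard model for exact stability questions. Valeyre [11] gives the critical constant step of mini-batch SGD. Collins-Woodfin et al. [12] derive high-dimensional limits of SGD with adaptive steps. They work on bounded intervals of rescaled time, with step rules that concentrate and are pseudo-Lipschitz. The RBB step with fixed $b_H$ does not concentrate, and our bounds must hold over time intervals that grow with $\kappa$.

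Two earlier ideas enter our analysis. Nguyen et al. [1] bounded the error of the SARAH estimate by the decrease of its squared norm, obtaining a factor $\eta L/(2-\eta L)$ for a constant step $\eta$. We use the same balance in the norm $|\cdot|_{-1}$. Jain et al. [13] measure sampling noise in this norm by the statistical condition number, which is of order $d$ for Gaussian data. The new work lies in controlling the delay.

## III. Problem Formulation and Background

We consider
$$\min_{w\in\mathbb R^d}P(w)=\mathbb E\,\tfrac12(a^Tw-y)^2 .\tag{1}$$

**Assumption 1.** We have $a\sim N(0,H)$ with $H\succ0$, $d\ge2$ and $\mathbb Ey^2<\infty$. All batches consist of independent samples. The gradient at the start of each outer loop is exact.

This is the large-sample limit of the finite-sum setting; see Corollary 2. Let $w_*$ be the minimizer, so that
$$P(w)-P(w_*)=\tfrac12|\nabla P(w)|_{-1}^2 .$$
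Let $L$ and $\mu$ be the largest and smallest eigenvalues of $H$, and let $\kappa=L/\mu$. The stable rank of $H$ is $\operatorname{sr}(H)=\operatorname{tr}(H^2)/L^2$. For $b_H\ge5$, define
$$D=\frac{d+1}b,\qquad\theta=\frac\gamma{b_H-2},\qquad\tau=\frac\gamma{b_H-4},\qquad\alpha=\tau D,\qquad\rho=\frac\alpha{2-\alpha},$$
$$R=\frac{\operatorname{tr}H}b,\qquad\Lambda^2=\frac{\operatorname{tr}(H^2)}b,\qquad\epsilon^2=\frac{L^2}{\Lambda^2}=\frac b{\operatorname{sr}(H)},\qquad\bar\kappa=\frac R\mu+\frac1\tau .$$

**Assumption 2.** We have $b\ge3$, $b_H\ge5$, $\alpha\le3/2$ and $\epsilon^2\le c_0$, where $c_0$ is a sufficiently small absolute constant.

The last condition does not restrict $\kappa$. It holds whenever $4b/c_0$ eigenvalues lie in $[L/2,L]$, however small the others are. Assumption 2 and the Cauchy–Schwarz inequality give
$$1/D\le\epsilon^2,\qquad\tau/3\le\theta\le\tau\le\tfrac32\epsilon^2,\qquad L\le\epsilon^2R,\qquad R^2\le D\Lambda^2.\tag{2}$$

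## IV. The Algorithm

### A. Random Barzilai–Borwein Step Size

Let $P_S$ be the average loss on a batch $S$. The step of [3] is
$$\eta_k=\frac\gamma{b_H}\,\frac{\|w_k-w_{k-1}\|^2}{(w_k-w_{k-1})^T(\nabla P_{S_H}(w_k)-\nabla P_{S_H}(w_{k-1}))}.\tag{3}$$

**Algorithm 1 (MB-SARAH-RBB [3]).** Start from $\widetilde w_0\ne w_*$. For $s=1,2,\dots$:

1. Set $w_0=\widetilde w_{s-1}$, $v_0=\nabla P(w_0)$ and $w_1=w_0-\eta_0v_0$.
2. For $k=1,\dots,m-1$, draw independent batches $S$ and $S_H$ of sizes $b$ and $b_H$. Set $v_k=v_{k-1}+\nabla P_S(w_k)-\nabla P_S(w_{k-1})$ and $w_{k+1}=w_k-\eta_kv_k$, with $\eta_k$ from (3).
3. Set $\widetilde w_s=w_m$.

### B. The Method on Gaussian Data

For the analysis we continue the inner loop indefinitely. Put $e_k=v_k-\nabla P(w_k)$, so that $e_0=0$, and define
$$\mathcal E_k=|v_k|_{-1}^2,\quad p_k=|v_k|_0^2,\quad q_k=|v_k|_1^2,\quad r_k=q_k/p_k,\quad J_k=\eta_kp_k,\quad N_k=\eta_k^2q_k .$$
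Let $\mathbb E_k$ be expectation given the history up to $(v_k,\eta_k)$.

Labels cancel in gradient differences, so $v_{k+1}=v_k-\eta_kH_Sv_k$, where $H_S$ is the batch average of $aa^T$. Split each standard Gaussian vector $H^{-1/2}a$ into its components parallel and orthogonal to $H^{1/2}v_k$. This gives
$$\begin{aligned}v_{k+1}&=(I-\eta_k\omega H)v_k-\sigma H^{1/2}\Pi\xi,\\ e_{k+1}&=e_k-(\omega-1)\eta_kHv_k-\sigma H^{1/2}\Pi\xi,\\ \eta_{k+1}&=\gamma/(r_kY_{k+1}).\end{aligned}\tag{4}$$
Here $\sigma^2=N_k\omega/b$, and $\Pi$ is the projection orthogonal to $H^{1/2}v_k$. The variables $b\omega\sim\chi^2_b$, $\xi\sim N(0,I)$ and $Y_{k+1}\sim\chi^2_{b_H}$ are independent of each other and of the history.

Thus $(v_k,\eta_k)$ is a Markov chain with $v_k\ne0$ almost surely, and $v_{k+1}$ and $\eta_{k+1}$ are conditionally independent. Taking moments in (4) gives, for $b_H\geq 5$,
$$\mathbb E_k|v_{k+1}|_j^2=|v_k-\eta_kHv_k|_j^2+\tfrac1b\big(\eta_k^2|v_k|_{j+2}^2+N_k\operatorname{tr}H^{j+1}\big),\tag{5}$$
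$$\mathbb E_k\mathcal E_{k+1}=\mathcal E_k-2J_k+(1+D)N_k,\qquad\mathbb E_k|e_{k+1}|_{-1}^2=|e_k|_{-1}^2+DN_k,\tag{6}$$
$$\mathbb E_k\eta_{k+1}=\theta/r_k,\qquad\mathbb E_k\eta_{k+1}^2=\theta\tau/r_k^2,\qquad\mathbb E_k\eta_{k+1}^{-2}\le35r_k^2/\tau^2.\tag{7}$$

**Remark:** The condition $b_H\ge5$ is necessary. Otherwise $1/Y_{m-1}$ has infinite second moment, and $\mathbb EP(w_m)=\infty$ for every $m\ge2$.

## V. Convergence Analysis

If $\eta_k$ were computed from $r_k$, we would have $\mathbb EN_k=\tau\mathbb EJ_k$. By (6), a fixed fraction of the decrease in $\mathcal E_k$ would then reappear as error, whatever $H$ is. The actual rule uses $r_{k-1}$, which can differ from $r_k$ by a factor as large as $\kappa$. To measure the effect, define
$$x_k=\eta_k\Lambda,\quad G_k=\frac{p_k^2}{q_k},\quad W_k=x_k^2G_k,\quad M_k=\tau^2\Lambda^2\frac{p_k^4}{q_k^3},\quad B_k=M_k+\tau W_k+\frac{N_k}\tau .$$
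The progress in one step is of order $\theta G_k$. The delay perturbs it by an amount of order $\theta W_k$, and $M_k$ controls $W_{k+1}$. The first lemma shows that the sampling noise of a long step reduces $M_k$.

**Lemma 1.** *Under Assumptions 1 and 2,*
$$\mathbb E_kG_{k+1}\le C(G_k+DN_k),\qquad\mathbb E_kM_{k+1}\le\big(1+C\epsilon^2-c\min\{x_k^2,1\}\big)M_k+CN_k .$$

*Proof.* See Appendix B.

An outer loop can still start badly if its first gradient lies in a direction of small curvature. We measure this by
$$\Psi(z)=\tau^2\Lambda^2|z|_{-1}^4/|z|_1^2,\qquad\Psi(0)=0.$$
The next lemma shows that the accumulated error, which determines the next starting gradient, avoids such directions.

**Lemma 2.** *Under Assumptions 1 and 2, $\mathbb E_k\Psi(e_{k+1})\le\Psi(e_k)+CN_k$.*

*Proof.* See Appendix C.

Summing Lemma 1 shows that the total effect of the delay is small.

**Lemma 3.** *Under Assumptions 1 and 2, for every initial state $(v_0,\eta_0)$ and every $K\ge1$,*
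$$\sum_{k<K}\mathbb E[M_k+W_k+DN_k]\le C\epsilon^2\sum_{k<K}\mathbb EG_k+CB_0/\tau .$$

*Proof.* See Appendix D.

These lemmas determine the effect of one outer loop.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*
$$0<\eta_0\le\sqrt\tau/\Lambda,\qquad m\ge C_0\bar\kappa\log\bar\kappa,\tag{8}$$
*where $C_0$ is a sufficiently large absolute constant. Then $g=\nabla P(w_m)$ satisfies*
$$(1-C\epsilon^2)\rho\,\mathcal E_0\le\mathbb E|g|_{-1}^2\le(1+C\epsilon^2)\rho\,\mathcal E_0+C\rho\,\Psi(v_0),\qquad\mathbb E\Psi(g)\le C\epsilon^2\,\mathbb E|g|_{-1}^2 .$$

*Proof.* See Appendix E.

Our main result concerns multiple outer loops. Write $\Delta_s=\mathbb E[P(\widetilde w_s)-P(w_*)]$.

**Theorem 2.** *Under the hypotheses of Theorem 1, we have $(1-C\epsilon^2)\rho\Delta_0\le\Delta_1\le C\kappa^2\rho\Delta_0$. For every $s\ge1$,*
$$\frac{\Delta_{s+1}}{\Delta_s}=\frac\alpha{2-\alpha}\left(1+O\!\left(\frac b{\operatorname{sr}(H)}\right)\right),\qquad\alpha=\frac{\gamma(d+1)}{b(b_H-4)} .$$
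*In particular, $\Delta_s$ tends to zero geometrically if $\alpha\le1-C\epsilon^2$. It grows geometrically if $1+C\epsilon^2\le\alpha\le3/2$.*

*Proof.* See Appendix F.

The conditions (8) involve $H$, but they are one-sided: every smaller $\eta_0$ and every larger $m$ is allowed. The choice $\alpha=1/2$ gives $\rho=1/3$ and $\bar\kappa\le4\operatorname{tr}H/(b\mu)$, and hence the following complexity.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\gamma=b(b_H-4)/(2d+2)$, $b_H\le2b$ and $m=\lceil C_0\bar\kappa\log\bar\kappa\rceil$. For $0<\zeta\le1/2$, the method reaches $\Delta_s\le\zeta\Delta_0$ with $O(\log(\kappa/\zeta))$ full gradients and*
$$O\!\left(\frac{\operatorname{tr}H}\mu\,\log\frac{\operatorname{tr}H}\mu\,\log\frac\kappa\zeta\right)$$
*sample gradients.*

For comparison, consider a constant step $\eta$. By (5) with $j=0$, the inner loop can satisfy $\mathbb Ep_k\to0$ only if $\eta<2/R$. The mean error along the bottom eigenvector contracts by $1-\eta\mu$ per step. Every such step therefore needs $\Omega((\operatorname{tr}H/\mu)\log(1/\zeta))$ sample gradients from the worst starting point.

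Both bounds in Theorem 2 pass to large finite sums in the following sense.

**Corollary 2.** *Let $P_n$ be the empirical risk of $n$ independent samples. Run Algorithm 1 on $P_n$ with uniformly random subsets and fixed parameters as in Theorem 1. Put $Z_n=P_n(\widetilde w_s)-\min P_n$. For fixed $s$ and $t>0$,*
$$\limsup_{n\to\infty}\Pr(Z_n\ge t)\le\Delta_s/t,\qquad\liminf_{n\to\infty}\mathbb EZ_n\ge\Delta_s .$$

*Proof.* See Appendix F.

The assumption on the stable rank cannot be removed.

**Theorem 3.** *Let Assumption 1 hold with $d=2$. For all $b\ge1$, $b_H\ge5$ and $\gamma>0$, there are $c,\kappa_0>0$, depending only on these three parameters, with the following property. If $\kappa\ge\kappa_0$, then $\Delta_s\ge(c\kappa)^s\Delta_0$ for all $s$, all $\eta_0>0$ and all $m\ge7$.*

*Proof.* See Appendix G.

To isolate the cause, consider the *undelayed rule*
$$\eta_k=\frac{\gamma}{b_H}\,\frac{\|v_k\|^2}{v_k^TH_{S_H}v_k},\qquad k\ge0 .$$
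On a quadratic it needs two batch gradients, as (3) does.

**Theorem 4.** *Run Algorithm 1 with the undelayed rule.*

*(i) Let Assumption 1 hold, with $b_H\ge5$ and $\alpha+\tau<2$. For every $H$ and every $b\ge1$,*
$$\lim_{m\to\infty}\frac{\Delta_1}{\Delta_0}=\frac\alpha{2-\alpha-\tau}.$$

*(ii) Let $P$ instead be an average of $n$ quadratics, sampled with replacement, whose Hessians $H_i$ have mean $H$. Suppose that $0\prec\lambda I\preceq H_i\preceq\bar LI$, that $H_i\preceq\ell H$, and that $\frac1n\sum_i(z^TH_iz)^2\le\nu(z^THz)^2$ for all $z$. If*
$$b\le\ell,\qquad b_H\ge16\nu\log\frac{\bar L}\lambda,\qquad\frac\gamma{b_H}\le\frac b{50\ell},\qquad m\ge\Big(\frac{b_H}\gamma+\frac{5\bar L}\mu\Big)\log(36\kappa),$$
*then $\Delta_s\le4^{-s}\Delta_0$.*

*Proof.* See Appendix H.

For ridge regression one may take $\ell=1+\max_ia_i^TH^{-1}a_i$. The largest leverage thus plays the role of the dimension.

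## VI. Conclusion

On Gaussian least squares with large stable rank, the stability of MB-SARAH-RBB is decided by comparing $b(b_H-4)$ with $\gamma(d+1)$. The condition number affects the required length of the inner loop and the first outer loop, but not the threshold. Sampling noise in many directions keeps the curvature along the search direction from collapsing, and this makes the delay harmless.

The results are stated in expectation, and Theorem 2 does not cover $\alpha>3/2$. For the unmodified rule, the passage to finite sums is asymptotic in $n$. We have not determined the smallest stable rank that suffices.

## Appendix: Proofs

We drop the index $k$ when only one step is involved. Assumptions 1 and 2 are in force in parts A–F. The constant $c_0$ is chosen after all the other constants.

### A. A Gaussian Estimate

Let $i\in\{-1,0\}$ and $j\in\{1,3\}$. Put $T=\operatorname{tr}(H^2)$ and $Q=\operatorname{tr}H^{i+1}$. Fix $z$, $\sigma>0$ and an orthogonal projection $\Pi$ of rank $d-1$. We claim that $Z=z+\sigma H^{1/2}\Pi\xi$ satisfies
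$$\mathbb E\frac{|Z|_i^{2j+2}}{|Z|_1^{2j}}\le\frac{|z|_i^{2j+2}}{(|z|_1^2+\sigma^2T/2)^j}+C\sigma^2\frac{Q^{j+1}}{T^j}.\tag{9}$$

Replace $\xi$ by a standard Brownian motion to obtain a process $Z_t$. For $t<1$, put
$$A=|Z_t|_i^2,\qquad V=|Z_t|_1^2+(1-t)\sigma^2T/2,\qquad u=A/V.$$
The drift of $A$ is at most $\sigma^2Q$, and the drift of $V$ is at least $\sigma^2(T/2-L^2)$. Their quadratic variation rates are at most $4\sigma^2QA$ and $4\sigma^2L^2V$, respectively.

The function $A^{j+1}/V^j$ has first differential $(j+1)u^jdA-ju^{j+1}dV$ and second differential $j(j+1)u^{j-1}(dA-u\,dV)^2/V$. By Itô's formula, its drift is at most
$$\sigma^2\Big[(j+1)(1+4j)Qu^j-j\big(T/2-(4j+5)L^2\big)u^{j+1}\Big]\le\sigma^2\big[52Qu^j-Tu^{j+1}/4\big].$$
Here we used $T\ge68L^2$. The maximum over $u\ge0$ is at most $C\sigma^2Q^{j+1}/T^j$. Localization and Fatou's lemma as $t\uparrow1$ give (9).

### B. Proof of Lemma 1

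Condition on $\omega$ in (4), and apply (9) with $i=0$ and $z=(I-\eta\omega H)v$. Since $\eta L=\epsilon x$,
$$|z|_0^2\le p+\omega^2LN,\qquad|z|_1^2\ge(1-\epsilon x\omega)_+^2\,q,\qquad\sigma^2T/2=qx^2\omega/2 .$$
Convexity and homogeneity give
$$\frac{(A_1+A_2)^{j+1}}{(V_1+V_2)^j}\le\frac{A_1^{j+1}}{V_1^j}+\frac{A_2^{j+1}}{V_2^j}.$$
We use this with
$$A_1=p,\quad V_1=q\big[(1-\epsilon x\omega)_+^2+x^2\omega/4\big],\quad A_2=\omega^2LN,\quad V_2=N\Lambda^2\omega/4 .$$
Each positive moment of $\omega$ is bounded uniformly in $b$, and $L\le R$. Hence
$$\mathbb E_k\frac{p_{k+1}^{j+1}}{q_{k+1}^j}\le\frac{p^{j+1}}{q^j}\,\mathbb E_k\Big(\frac q{V_1}\Big)^j+CN\frac{R^{j+1}}{\Lambda^{2j}} .$$

By Cauchy–Schwarz, $1\le(1+8\epsilon^2\omega)\big[(1-\epsilon x\omega)_+^2+x^2\omega/8\big]$. It follows that
$$\frac q{V_1}\le\frac{1+8\epsilon^2\omega}{1+x^2\omega/8}.$$
Since $\mathbb E\omega^{-1}=b/(b-2)\le3$, we have $\Pr(\omega\ge1/6)\ge1/2$. Therefore
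$$\mathbb E_k(q/V_1)^j\le C\epsilon^2+\mathbb E_k(1+x^2\omega/8)^{-1}\le1+C\epsilon^2-c\min\{x^2,1\}.$$
Take $j=1$ and $j=3$. By (2), $R^2/\Lambda^2\le D$ and $\tau^2R^4/\Lambda^4\le\alpha^2$, which gives the two claims. ∎

### C. Proof of Lemma 2

Put $\psi=\Psi/(\tau\Lambda)^2$ and
$$h=-\eta Hv,\qquad\delta=\omega-1,\qquad\beta=N\Lambda^2/200,\qquad\chi=\min\{1,100\omega\}.$$
Then $|h|_{-1}^2=N$, $|h|_1^2\le200\epsilon^2\beta$ and $\chi\beta\le\sigma^2T/2$. By (4) and (9) with $(i,j)=(-1,1)$,
$$\mathbb E_k\psi(e_{k+1})\le\mathbb E_k\frac{A^2}V+\frac{CND^2}{\Lambda^2},\qquad A=|e+\delta h|_{-1}^2,\quad V=|e+\delta h|_1^2+\chi\beta .\tag{10}$$
Let $A_0=|e|_{-1}^2$, $V_0=|e|_1^2+\beta$ and $t=A_0/V_0$. We use the identity
$$A^2/V=(2tA-t^2V)+(A-tV)^2/V .$$

*The first term.* We have $\mathbb E\delta=0$, $\mathbb E\delta^2\le1$ and $\mathbb E(1-\chi)\le\Pr(\omega<0.01)\le0.03$. Also $A_0^2/V_0\le\psi(e)-t^2\beta$. Thus
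$$\mathbb E_k[2tA-t^2V]\le A_0^2/V_0+2tN+0.03t^2\beta\le\psi(e)+2tN-0.97t^2\beta .$$

*The second term.* Write $A-tV=F+t\beta(1-\chi)$, where
$$F=2\delta\,e^TH^{-1}h+\delta^2N-t\big(2\delta\,e^THh+\delta^2|h|_1^2\big).$$
Cauchy–Schwarz and the bound $|e|_1^2\le2|e+\delta h|_1^2+2\delta^2|h|_1^2$ give
$$F^2\le C(\delta^2+\delta^4)V_0\big(tN+N^2/\beta+\epsilon^2t^2\beta\big),\qquad V_0/V\le C(1+\delta^2)/\chi .$$
The expectation of $(\delta^2+\delta^4)(1+\delta^2)/\chi$ is at most $C$, because $\mathbb E\omega^{-1}\le3$ and $|\delta|\le1$ wherever $\chi<1$. Moreover,
$$\mathbb E_k\big[t^2\beta^2(1-\chi)^2/V\big]\le t^2\beta\,\mathbb E(100\omega)^{-1}\le0.03t^2\beta .$$

Combining these bounds and then maximizing over $t$, we obtain
$$\mathbb E_k\frac{A^2}V\le\psi(e)-(0.91-C\epsilon^2)t^2\beta+CtN+\frac{CN^2}\beta\le\psi(e)+\frac{CN}{\Lambda^2}.$$
Insert this in (10), multiply by $\tau^2\Lambda^2$, and use $\tau\le\tau D\le3/2$. ∎

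### D. Proof of Lemma 3

Equations (5) and (2) give
$$(1-2\epsilon^2+x^2/2)\,q\le(1-2\epsilon x+x^2)\,q\le\mathbb E_kq_{k+1}\le(1+2x^2)\,q,\tag{11}$$
$$p-2\eta q\le\mathbb E_kp_{k+1}\le p-2\eta q+2RN.\tag{12}$$
We also have
$$2\eta q/r\le2\epsilon xG\le\epsilon^2G+W,\qquad2RN/r=2(R/\Lambda)\sqrt{WN}\le W/4+4DN.$$
Conditional independence, (7) and Lemma 1 now yield
$$(1-2\epsilon^2)G_k+W_k/2\le\mathbb E_kN_{k+1}/(\theta\tau)\le G_k+2W_k,\tag{13}$$
$$(1-\epsilon^2)G_k-W_k\le\mathbb E_kJ_{k+1}/\theta\le G_k+W_k/4+4DN_k,\tag{14}$$
$$\mathbb E_kW_{k+1}\le C\tau^2\Lambda^2r_k^{-2}(G_k+DN_k)\le CM_k+C\epsilon^2W_k.\tag{15}$$

Bold letters denote sums of expectations over $0\le k<K$; for example, $\mathbf M=\sum_{k<K}\mathbb EM_k$. These sums are finite. Indeed, each summand is bounded by a problem-dependent multiple of $\mathbb E[(1+\eta_k^2)p_k]$, which is finite by (5), (7) and induction.

Summing Lemma 1 gives
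$$\sum_{k<K}\mathbb E\big[M_k\min\{x_k^2,1\}\big]\le C(M_0+\epsilon^2\mathbf M+\mathbf N).$$
This controls $M_k$ when the step is long. For short steps, let $0<\delta\le1$. By (7), $\mathbb E_kx_{k+1}^{-2}\le35G_k/M_k$. Conditional independence then gives
$$\mathbb E_k\big[M_{k+1}\min\{1,\delta^2/x_{k+1}^2\}\big]\le C(M_k+N_k)\min\{1,35\delta^2G_k/M_k\}\le C(\delta^2G_k+N_k).$$
For every $x>0$ we have $1\le\delta^{-2}\min\{x^2,1\}+\min\{1,\delta^2/x^2\}$. Hence
$$\mathbf M\le C_1\delta^{-2}(M_0+\epsilon^2\mathbf M+\mathbf N)+C_1\delta^2\mathbf G$$
for an absolute constant $C_1$. Choose $\delta^2=2C_1\epsilon^2$ and use $\epsilon^{-2}\le D$. Together with (15) and (13), this gives
$$\mathbf M\le CD(M_0+\mathbf N)+C\epsilon^2\mathbf G,\qquad\mathbf W\le2W_0+C\mathbf M,\qquad D\mathbf N\le DN_0+C\epsilon^2(\mathbf G+\mathbf W).$$
Substitute these inequalities into one another and absorb the term $C\epsilon^2\mathbf W$. The lemma follows because $DM_0+W_0+DN_0\le CB_0/\tau$. ∎

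### E. Proof of Theorem 1

Steps 1 and 2 hold for an arbitrary initial state $(v_0,\eta_0)$.

*Step 1: the balance between progress and error.* Put $\Gamma=\theta\mathbf G$. By (13), (14) and Lemma 3, both $\sum_{k=1}^K\mathbb EJ_k$ and $\tau^{-1}\sum_{k=0}^K\mathbb EN_k$ equal $\Gamma+O(\epsilon^2\Gamma+B_0)$. In addition,
$$J_0\le\sqrt{\mathcal E_0N_0}\le\tau\mathcal E_0+B_0,\qquad(1+D)\tau=\alpha+O(\epsilon^2).$$
Summing (6), we find
$$\mathbb E\mathcal E_{K+1}=\mathcal E_0-(2-\alpha)\Gamma+O(\epsilon^2\Gamma+\epsilon^2\mathcal E_0+B_0),$$
$$\mathbb E|e_{K+1}|_{-1}^2=\alpha\big[\Gamma+O(\epsilon^2\Gamma+B_0)\big].$$
Since $\mathcal E_{K+1}\ge0$ and $\alpha\le3/2$, we get $\Gamma\le C(\mathcal E_0+B_0)$ for every $K$. Eliminating $\Gamma$ with $K=m-1$ gives
$$\mathbb E|e_m|_{-1}^2=\rho\big[\mathcal E_0+O(\epsilon^2\mathcal E_0+B_0+\mathbb E\mathcal E_m)\big].\tag{16}$$

*Step 2: decay of $v_k$.* Let $U_k=\mathcal E_k+B_k+p_k/(\mu+\tau R)$. Step 1 and Lemma 3 give
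$$\sum_{k\ge0}\mathbb EN_k\le C\tau U_0,\qquad\sum_{k\ge0}\mathbb EB_k\le CU_0/\tau .$$
By (7) and (11), $\mathbb E_k[\eta_{k+1}q_{k+1}]\ge\theta p_k/2$. Summing the upper bound in (12) therefore gives
$$\theta\sum_{k\ge0}\mathbb Ep_k\le p_0+2R\sum_{k\ge0}\mathbb EN_k\le C(\mu+\tau R)U_0 .$$
As $U_k\le B_k+2p_k/\mu$, we conclude that $\sum_{k\ge0}\mathbb EU_k\le C\bar\kappa U_0$.

Apply this bound from time $k$, using the Markov property. The tails $t_k=\sum_{l\ge k}\mathbb EU_l$ then satisfy $t_k\le C\bar\kappa(t_k-t_{k+1})$. Hence
$$\mathbb E\mathcal E_m\le t_m\le C\bar\kappa\,e^{-m/(C\bar\kappa)}U_0.\tag{17}$$

*Step 3: the initial state.* By (8) and $p_0^2\le\mathcal E_0q_0$,
$$N_0/\tau\le\epsilon^2\mathcal E_0,\qquad W_0\le\tau\mathcal E_0,\qquad J_0\le C\epsilon^2\mathcal E_0,\qquad M_0\le\Psi(v_0).$$
Thus $B_0\le C\epsilon^2\mathcal E_0+\Psi(v_0)$. Since $\tau\Lambda\le L$, we also have
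$$\Psi(z)\le\kappa^2|z|_{-1}^2\quad\text{for all }z,\tag{18}$$
so $U_0\le C\kappa^2\mathcal E_0$. Now $\bar\kappa\ge\max\{\kappa/\epsilon^2,1/\tau\}$ and $\tau\le\rho$. For large $C_0$, (17) gives
$$\mathbb E\mathcal E_m\le\bar\kappa^{-5}\mathcal E_0\le\kappa^{-4}\epsilon^4\rho\,\mathcal E_0.\tag{19}$$
By (16), the claimed upper bound holds with $e_m$ in place of $g$.

*Step 4: the lower bound.* Comparing (13) with (14) gives
$$\mathbb E_kJ_{k+1}\le\frac{\mathbb E_kN_{k+1}}{\tau(1-2\epsilon^2)}+4\alpha N_k .$$
By (6), $\tau^{-1}\sum_{k<m}\mathbb EN_k=\mathbb E|e_m|_{-1}^2/\alpha$. Summing the first identity in (6) therefore yields
$$\mathbb E\mathcal E_m\ge\mathcal E_0-2J_0-\frac{2-\alpha+C\epsilon^2}\alpha\,\mathbb E|e_m|_{-1}^2 .$$
With Step 3, this gives $\mathbb E|e_m|_{-1}^2\ge(1-C\epsilon^2)\rho\,\mathcal E_0$.

*Step 5: the true gradient.* We have $g=v_m-e_m$. Minkowski's inequality, (19) and Step 4 give
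$$\mathbb E|g|_{-1}^2=(1+O(\epsilon^2))\,\mathbb E|e_m|_{-1}^2.$$
This proves both bounds on $\mathbb E|g|_{-1}^2$.

It remains to bound $\Psi(g)$. If $|e_m|_{-1}\ge2\kappa|v_m|_{-1}$, then $|v_m|_1\le|e_m|_1/2$ and $|g|_{-1}\le\frac32|e_m|_{-1}$, so $\Psi(g)\le21\Psi(e_m)$. Otherwise (18) gives $\Psi(g)\le9\kappa^4\mathcal E_m$. By Lemma 2 and (6),
$$\mathbb E\Psi(e_m)\le C\,\mathbb E|e_m|_{-1}^2/D\le C\epsilon^2\,\mathbb E|e_m|_{-1}^2.$$
Together with (19), this proves the last claim. ∎

### F. Proofs of Theorem 2 and Corollary 2

The bounds on $\Delta_1$ follow from Theorem 1 and (18). For $s\ge1$, Theorem 1 applied conditionally to loop $s$ gives $\mathbb E\Psi(\nabla P(\widetilde w_s))\le C\epsilon^2\Delta_s$. Applying it to loop $s+1$ then gives $|\Delta_{s+1}-\rho\Delta_s|\le C\epsilon^2\rho\Delta_s$. This proves Theorem 2.

For the corollary, the number of indices drawn is fixed, so they are distinct with probability tending to one. On that event, the sampled rows are independent $N(0,H)$ vectors. The empirical averages of $aa^T$ and $ya$ converge in probability to their means.

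The variable $Z_n$ is a rational function of these averages and the sampled rows. At the limit its denominators are almost surely nonzero. Indeed, $v_k\ne0$ by (4), and $\nabla P(w_m)\ne0$ because $\eta_{m-1}$ has a continuous conditional law. Thus $Z_n$ converges in distribution to the suboptimality in model (1). The portmanteau theorem, Markov's inequality and Fatou's lemma give the two claims. ∎

### G. Proof of Theorem 3

In this part, constants may depend on $b$, $b_H$ and $\gamma$, and $\asymp$ denotes equality up to such constants. After rotation and scaling, $H=\operatorname{diag}(1,\mu)$ with $\mu=1/\kappa$ small. By (5),
$$\mathbb E_k|v_{k+1}|_j^2\asymp|v_k|_j^2+N_k,\qquad j=-1,0,1.\tag{20}$$

The Carbery–Wright inequality [14] states that a nonzero polynomial $F$ of degree at most four in a Gaussian vector satisfies $\Pr(|F|\le t\,\mathbb E|F|)\le Ct^{1/4}$. Combine it with Markov's inequality. With conditional probability at least $1/2$, the batch $S$ makes all three relations (20) hold without the expectation. Call such a step *typical*. A typical step satisfies
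$$\mathcal E_{k+1}\ge c\,\mathcal E_k,\qquad\frac1{r_{k+1}}\le C\Big(\frac1{r_k(1+\eta_k^2)}+1\Big).$$
We show that, from every initial state,
$$\mathbb EN_6\ge c\kappa\,\mathcal E_0.\tag{21}$$

*Reaching large curvature.* With probability at least $c$, the first three steps are typical and $Y_1\in[1,2]$. Then $r_1\ge cr_0$ and $\eta_1\ge c/r_0$. It follows that $r_2,r_3\ge c$ and $\mathcal E_3\ge c\,\mathcal E_0$. Given these steps, $\eta_3=\gamma/(r_2Y_3)$ has density at least $c$ on $[1/4,3]$. Write $v_3=(u_1,u_2)$. Since $r_3\ge c$ and $\mu$ is small, $|u_2|\le C|u_1|$.

*A cancellation.* Write the next batch Hessian as $H^{1/2}AH^{1/2}$. With probability at least $c$,
$$1\le A_{11}\le2,\qquad\tfrac12\le|A_{12}|\le1,\qquad A_{22}\le2,\qquad A_{12}u_1u_2\le0 .$$
It suffices that all $b$ standardized samples lie near $(1.2,\pm0.6)$, with the appropriate sign. The coordinates of $v_4$ are
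$$u_1'=(1-\eta_3\widetilde A)u_1,\qquad u_2'=(1-\eta_3\mu A_{22})u_2-\eta_3\sqrt\mu A_{12}u_1,$$
where $\widetilde A=A_{11}+\sqrt\mu A_{12}u_2/u_1\in[1/2,2]$.

With conditional probability at least $c\mu$, we have $|\eta_3-1/\widetilde A|\le\mu$. Then $|u_1'|\le2\mu|u_1|$. The two terms of $u_2'$ do not have opposite signs, so $|u_2'|\ge c(|u_2|+\sqrt\mu|u_1|)$. Hence $p_4\ge c\mu\,\mathcal E_3$ and $r_4\le C\mu$.

*Two long steps.* With conditional probability at least $c$, the next two steps are typical and $Y_4,Y_5,Y_6\in[1,2]$. Since $r_3\ge c$, we have $\eta_4\le C$, so $p_5\asymp p_4$ and $q_5\asymp q_4$. Consequently $\eta_5,\eta_6\ge c\kappa$, and
$$N_6\ge c\,\eta_6^2\eta_5^2q_5\ge c\kappa^4\mu\,p_4\ge c\kappa^2\mathcal E_0 .$$
The whole event has probability at least $c/\kappa$, which proves (21).

By (20), (21) and the Markov property,
$$\mathbb E\mathcal E_{k+1}\ge c\,\mathbb E\mathcal E_k,\qquad\mathbb E\mathcal E_{k+7}\ge c\kappa\,\mathbb E\mathcal E_k.$$
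For large $\kappa$ these give $\mathbb E\mathcal E_k\ge c\,\mathcal E_0$ for all $k$. Finally, $\nabla P(w_m)=\nabla P(w_{m-1})-\eta_{m-1}Hv_{m-1}$. Taking the variance over $Y_{m-1}$ alone yields
$$\mathbb E|\nabla P(w_m)|_{-1}^2\ge c\,\mathbb EN_{m-1}\ge c\kappa\,\mathbb E\mathcal E_{m-7}\ge c\kappa\,\mathcal E_0 .$$
Iterating over the outer loops proves the theorem. ∎

### H. Proof of Theorem 4

(i) Now $\mathbb EJ_k=\theta\,\mathbb EG_k$ and $\mathbb EN_k=\theta\tau\,\mathbb EG_k$. By (6),
$$\mathbb E\mathcal E_{k+1}=\mathbb E\mathcal E_k-(2-\alpha-\tau)\theta\,\mathbb EG_k,\qquad\mathbb E|e_m|_{-1}^2=\frac\alpha{2-\alpha-\tau}(\mathcal E_0-\mathbb E\mathcal E_m).$$
Since $G_k\ge\mathcal E_k/\kappa$, we have $\mathbb E\mathcal E_m\to0$. The claim follows from $\nabla P(w_m)=v_m-e_m$.

(ii) Put $\vartheta=\gamma/b_H$. Given $v_k$, let $X=q_k/(v_k^TH_{S_H}v_k)$. Then $X\le\bar L/\lambda$, and $\mathbb EX\ge1$ by Jensen's inequality. Chernoff's method, with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives $\Pr(X\ge2)\le e^{-b_H/(8\nu)}$. So $\mathbb EX^2\le5$, and
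$$\mathbb EN_k\le5\vartheta\,\mathbb EJ_k,\qquad\mathbb E[\eta_kq_k]\ge\vartheta\,\mathbb Ep_k .$$

Because $H_iH^{-1}H_i\preceq\ell H_i$, both identities in (6) hold as upper bounds with $\ell/b$ in place of $D$. Therefore
$$\mathbb E\mathcal E_{k+1}\le\mathbb E\mathcal E_k-1.8\,\mathbb EJ_k,\qquad\mathbb E|e_m|_{-1}^2\le0.1\sum_k\mathbb EJ_k\le\mathcal E_0/18 .$$
Because $H_S^2\preceq\bar LH_S$, we also have $\mathbb Ep_{k+1}\le(1-2\vartheta)\mathbb Ep_k+5\vartheta\bar L\,\mathbb EJ_k$.

Put $U_k=\mathcal E_k+p_k/(\mu+5\vartheta\bar L)$. Since $U_k\le2p_k/\mu$, these inequalities give
$$\mathbb EU_{k+1}\le\Big(1-\frac1{1/\vartheta+5\bar L/\mu}\Big)\mathbb EU_k .$$
As $U_0\le2\kappa\mathcal E_0$, the condition on $m$ yields $\mathbb E\mathcal E_m\le\mathcal E_0/18$. Thus $\mathbb E|\nabla P(w_m)|_{-1}^2\le2\mathcal E_0/9$, and iteration completes the proof. ∎
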